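\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{prb}{Problem}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\Orb}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\conv}{conv}

\title{Exact equal-weight sparsification on homogeneous spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let a compact connected semisimple Lie group act transitively on a space $\Omega$, and let $V$ be any invariant $M$-dimensional space of continuous functions with mean zero. We prove that for every integer
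\[
N\ge CM(\ln\ln 16M)^2
\]
there are points $p_1,\dots,p_N\in\Omega$ such that
\[
\frac1N\sum_{i\in[N]}f(p_i)=0\qquad\text{for all }f\in V.
\]
The constant $C$ is absolute. Kane proved a quadratic bound for this problem and conjectured a linear one. Our result establishes his conjecture for semisimple groups up to the factor $(\ln\ln M)^2$. In particular, a continuous decomposition of the identity into conjugates of a positive semidefinite matrix under such a group can be replaced by a short equal-weight sum with no error.
\end{abstract}

\maketitle

\section{Introduction}

Many questions in geometry and approximation theory ask how few terms are needed to reproduce an average. If arbitrary non-negative weights are allowed, Carath\'eodory's theorem reproduces $M$ averages exactly with $M+1$ terms. The problem becomes much harder when all weights must be equal.

For finite families one can in general only hope for an \emph{approximate} equal-weight formula. For decompositions of the identity into positive semidefinite matrices, such formulas are given by Rudelson's sampling theorem \cite{Rud} and by the greedy construction of Ivanov \cite{Iva}. Both lose a logarithm of the dimension. In rank one this loss is removed by the solution of the Kadison--Singer problem \cite{MSS,FY}. Ivanov also draws attention to equal-weight discretization of measures with continuous support, in the sense of \cite{DPTT}, and leaves that direction open.

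On a connected support one may ask for an \emph{exact} formula, and this is the subject of the present paper. Let a compact connected Lie group $G$ act transitively on $\Omega$. Let $V$ be a $G$-invariant space of continuous real functions on $\Omega$, of dimension $M\ge1$, whose members have mean zero with respect to the invariant probability measure. A \emph{design} of size $N$ for $V$ is a list of points $p_1,\dots,p_N\in\Omega$, not necessarily distinct, such that
\[
\sum_{i\in[N]}f(p_i)=0\qquad\text{for all }f\in V,
\]
where $[N]=\{1,\dots,N\}$.

Seymour and Zaslavsky \cite{SZ} showed that designs exist. Kane \cite[Theorem 10]{Kane} obtained designs of every size $N>M(M-1)$ for $M>1$, and conjectured that $O(M)$ points suffice \cite[Section 5.2]{Kane}. Nothing better is possible in general: polynomials of degree at most $2t$ on $S^2$ require $(t+1)^2>M/4$ points \cite{DGS}.

Better bounds are available for special spaces $V$. Bondarenko, Radchenko and Viazovska \cite{BRV} proved a linear bound for all polynomials of bounded degree on a fixed sphere. Gariboldi and Gigante \cite{GG} did the same for the first $M$ Laplace eigenfunctions of a fixed manifold. In both results the constant depends on the manifold. For spherical designs of fixed degree in high dimension, see \cite{Dil,ABPR}. For an arbitrary invariant space, Kane's quadratic bound appears to be the best in the literature, even when $G=SO(3)$.

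Our main result brings this bound within a power of $\ln\ln M$ of the conjecture for all semisimple groups. The letters $C$ and $c$ denote positive absolute constants, whose values may change from line to line.

\begin{thm}\label{thm:main}
If $G$ is semisimple, then $V$ has a design of every size
\[
N\ge CM(\ln\ln 16M)^2 .
\]
\end{thm}

The theorem covers every homogeneous space $\Omega$ with finite fundamental group. Indeed, $\Omega$ fibres over the torus $\Omega/[G,G]$ with connected fibres. If $\pi_1(\Omega)$ is finite, this torus is a point, so the semisimple group $[G,G]$ acts transitively.

We deduce Theorem~\ref{thm:main} from a statement about all compact connected Lie groups. Fix an $\mathrm{Ad}$-invariant inner product on the Lie algebra $\mathfrak g$ and an orthonormal basis $(X_a)$. The Casimir operator $L=-\sum_aX_a^2$ is positive definite on $V$.

\begin{thm}\label{thm:general}
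Let $K$ be the ratio of the largest to the smallest eigenvalue of $L$ on $V$. Then $V$ has a design of every size
\[
N\ge C(M+\ln K)(\ln\ln 16KM)^2 .
\]
\end{thm}

Applying Theorem~\ref{thm:main} to the entries of $gAg^T-\id_d$, and to products of two functions with their means subtracted, gives exact versions of the two sparsification problems mentioned above.

\begin{cor}
Let $G$ be compact, connected and semisimple.
\begin{enumerate}
\item[(i)] Suppose that $G\subset SO(d)$, $A\succeq0$, $A\ne\id_d$ and $\int_G gAg^T\,dg=\id_d$. Let $M$ be the dimension of the span of the matrices $gAg^T-\id_d$. For every $N\ge CM(\ln\ln16M)^2$ there are $g_1,\dots,g_N\in G$ with
\[
\frac1N\sum_{i\in[N]}g_iAg_i^T=\id_d .
\]
\item[(ii)] Let $F$ be an invariant $m$-dimensional space of continuous real functions on $\Omega$. For every $N\ge Cm^2(\ln\ln16m)^2$ there are $p_1,\dots,p_N\in\Omega$ with $\frac1N\sum_i f(p_i)^2=\int_\Omega f^2$ for all $f\in F$.
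\end{enumerate}
\end{cor}

The proof begins with $N$ random points that form a design in expectation, and removes the randomness one scale at a time. Each removal creates an error, which we cancel by biasing choices that are still random. The only recent result we use is a matrix discrepancy theorem from the preprint \cite{AS} of Akbas and Sra, stated as Proposition~\ref{prp:AS}. It builds on the proof of the Koml\'os conjecture by Guo, Fang and Lu \cite{GFL}. Our contribution is a configuration of points to which this theorem can be applied at every scale, while each dimension of $V$ is paid for only $O((\ln\ln M)^2)$ times.

We do not settle Kane's conjecture. Also, if the centre of $G$ has positive dimension, then $K$ need not be bounded in terms of $M$, and Theorem~\ref{thm:general} does not give a bound in terms of $M$ alone. The following case seems to contain the main remaining difficulty for semisimple groups.

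\begin{prb}
Does every left-invariant $M$-dimensional space of mean-zero functions on $SO(3)$ have a design of size $O(M)$?
\end{prb}

Section~\ref{sec:rounding} states the rounding principle and explains the construction informally. Theorems~\ref{thm:main} and~\ref{thm:general} are proved in Section~\ref{sec:main}. Section~\ref{sec:aux} contains the proofs of the rounding principle and of three auxiliary lemmas.

\section{The rounding principle}\label{sec:rounding}

We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}$ for the operator norm, and $v^{\otimes2}$ for $vv^T$. Every choice in the proof is made by the following theorem.

\begin{thm}[One-step rounding]\label{thm:round}
Let $(z_l)$ be a finite family in $\R^M$, and let $\alpha>0$. Let $\zeta_1,\dots,\zeta_n$ be random elements, and let $v_i=v_i(\zeta_i)\in\R^M$ satisfy
\[
\EE v_i=0,\qquad v_i^{\otimes2}\preceq\alpha^2\sum_l z_l^{\otimes2}.
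\]
Suppose also that for each member $\gamma$ of a family of disjoint subsets of $[n]$ we are given matrices $A_i=A_i(\zeta_i)\succeq0$, $i\in\gamma$, and numbers $0<D_\gamma\le H_\gamma$ with
\[
\tr A_i\le D_\gamma,\qquad \Big\|\sum_{i\in\gamma}\EE A_i\Big\|\le H_\gamma .
\]
Then there are values of $\zeta_1,\dots,\zeta_n$ and numbers $b_l$ with $|b_l|\le C\alpha$ such that
\[
\sum_{i\in[n]}v_i=\sum_lb_lz_l,
\qquad
\Big\|\sum_{i\in\gamma}(A_i-\EE A_i)\Big\|\le C\sqrt{D_\gamma H_\gamma}\quad\text{for every }\gamma .
\]
\end{thm}

\subsection{Motivation for the construction}

Think of $z_l$ as the effect of a sign that has not yet been chosen. By Theorem~\ref{thm:round}, many random choices can be fixed at once, and the resulting error can be cancelled by slightly biasing these signs. The condition is that the vectors $z_l$ form a good frame.

Call the square roots $\lambda$ of the eigenvalues of $L$ \emph{frequencies}. Moving a point by $2^{-k}$ acts at frequency $\lambda$ with amplitude about $\min\{1,\lambda2^{-k}\}$. We therefore try to cancel the error of steps of length $2^{-k}$ by steps of length $2^{-k-1}$. The difficulty is that a frame selected in advance survives such a step only at frequencies well below $2^k$. Using a new frame of size $M$ for every $k$ costs order $M\ln M$ points. Relying on random sampling to restore the frame has the same cost.

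Three devices reduce this cost. First, two nearby points that move in opposite directions hardly affect low frequencies, and a point whose fine position is still random hardly affects high ones. So a frame that is used only once needs to cover only a narrow range of frequencies.

Second, a frame for frequencies far below $2^k$ can be used repeatedly. We merge such frames like the digits of a binary counter, as in the logarithmic method of Bentley and Saxe \cite{BS}. Only $O(\ln\ln M)$ of them are then in use at any time.

Third, a frame that is used repeatedly disturbs the frequencies above its own range. We make this disturbance negligible by letting older frames take much shorter steps than younger ones. We also replace each of their points by two twins. The twins receive opposite random displacements, which damp high frequencies and cancel to first order at low ones.

\section{Proof of the main theorem}\label{sec:main}

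We first prove Theorem~\ref{thm:general}. An orthonormal basis of $V$ maps $\Omega$ onto an orbit $\Orb$ of an orthogonal action of $G$ on $\R^M$. A uniformly distributed point $x\in\Orb$ satisfies
\[
\EE x=0,\qquad \EE x^{\otimes2}=\id .
\]
Hence $G$ fixes no non-zero vector, and $0$ is an interior point of $\conv\Orb$. We must find $N$ points of $\Orb$ with sum zero.

Fix an orthogonal decomposition of $\R^M$ into irreducible subspaces $E$, and write $w_E$ for the components of a vector $w$. The function $|x_E|^2$ is constant on $\Orb$, so
\[
|x_E|^2=\dim E,\qquad |x|^2=M\qquad(x\in\Orb).
\]
A \emph{profile} is an operator that is scalar on each $E$; we identify it with these scalars. The operator $\lambda=L^{1/2}$ is a profile, and we scale the inner product on $\mathfrak g$ so that its smallest value is $2$. Put $m_\delta=\min\{1,\lambda\delta\}$. Call $X\in\mathfrak g$ \emph{tame} if $\norm{X|_E}\le\Lambda\lambda$ on every $E$, with $\Lambda$ as defined next.

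We use three large absolute constants $C_0,C_1,\Lambda_0$, of which $\Lambda_0$ is chosen last. Within the proof, $C$ and $c$ do not depend on them. Put $\Lambda=\max\{\Lambda_0,\ln 16KM\}$, so that $M\le e^\Lambda$ and $\lambda\le e^\Lambda$. Define integers $p,\nu,r$ and numbers $\beta,S,B$ by
\[
\beta=2^p\in[\Lambda^{C_0},2\Lambda^{C_0}),\qquad S=2^\nu\in[\Lambda,2\Lambda),\qquad r=(3\nu+1)p,\qquad B=2^r .
\]
Thus $r\le CC_0\ln^2\Lambda$, and we may assume $r,C_1\le\Lambda$. \emph{Band} $s$ is the sum of the spaces $E$ with $B^{s-1}<\lambda\le B^s$. All non-zero bands have numbers in $[S/2]$.

The next three lemmas are proved in Section~\ref{sec:aux}.

\begin{lem}\label{lem:smooth}
For each integer $j$ there is a random element $g_j\in G$, with law invariant under inversion and conjugation, such that $\norm{(g_j-\id)|_E}\le\lambda2^{-j}$ on every $E$, and $\norm{\EE g_j|_E}\le e^{-\Lambda^2}$ whenever $\lambda\ge\beta2^j$.
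\end{lem}

The operators $\EE g_j$ are symmetric, preserve each $E$ and commute with $G$, so they are profiles. The profiles $T_j=\prod_{m\ge j}\EE g_m$ satisfy
\begin{equation}\label{eq:T}
|T_j|\le|T_{j+1}|\le1,\qquad T_j\ge\tfrac12\ \text{ if }\lambda\le2^{j-2},\qquad |T_j|\le e^{-\Lambda^2}\ \text{ if }\lambda\ge\beta2^j .
\end{equation}

\begin{lem}\label{lem:data}
Let $\delta,\rho,\lambda_*>0$ and $P=\one_{\lambda\le\lambda_*}$. There are random triples of two kinds:
\begin{align*}
&(x,h,h')\in\Orb\times G\times G, && q=P(\id-h')(\id-h)x, && W_0=Pm_\delta;\\
&(x,h,X)\in\Orb\times G\times\mathfrak g\ \text{ with $X$ tame}, && q=PX(\id-h)x, && W_0=P\lambda,
\end{align*}
with the following properties. The law of the triple is $G$-invariant, where $G$ acts on the last two entries by conjugation. It has density at most $2$ with respect to a law under which $x$ is uniform and independent of the other entries. With
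\[
W=W_0m_\rho,\qquad U=B^{-2}W_0\one_{\lambda\rho<B^{-2}},\qquad d=\frac MS+\tr\one_{B^{-3}/\rho\le\lambda\le\lambda_*},
\]
one has
\begin{equation}\label{eq:q}
cW^2\preceq\EE q^{\otimes2}\preceq CW^2,\qquad q^{\otimes2}\preceq Cd\,(W^2+U^2).
\end{equation}
\end{lem}

We call the range $B^{-3}/\rho\le\lambda\le\lambda_*$ the \emph{window} of the triple.

\begin{lem}\label{lem:frame}
There are $n_0\le CM$ points $y_l\in\Orb$ with $\sum_ly_l^{\otimes2}\succeq M\,\id$ and $-\sum_ly_l\in n_0\conv\Orb$.
\end{lem}

\subsection{The random configuration}

The points are grouped into \emph{atoms}. An atom depends on fixed \emph{data}, namely a triple from Lemma~\ref{lem:data}, and on its own independent \emph{hidden variables}. To \emph{reveal} a hidden variable is to fix its value. The \emph{mean} of an atom is the expectation of the sum of its points over the variables that are still hidden.

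Some hidden variables are signs. The expectation of a sign is its \emph{bias}, which is initially $0$. The mean of an atom is affine in the bias of its first hidden sign, and we call the coefficient $z$ the \emph{slope} of the atom.

Each atom has hidden variables $g_j$, $j\ge j_0$, distributed as in Lemma~\ref{lem:smooth}. Its \emph{index} is the least $j$ for which $g_j$ is hidden. Put
\[
g=\cdots g_{j_0+1}g_{j_0},\qquad \hat g=\cdots g_{j_0+1}^{-1}g_{j_0}^{-1}.
\]
Both products converge as operators on $\R^M$. There are two kinds of atoms.

A \emph{pair} has data $(x,h,h')$ with $\lambda_*=\beta2^{j_0}$, and one sign $\sigma$. Its points are $gx,\,gh'hx$ if $\sigma=1$, and $gh'x,\,ghx$ if $\sigma=-1$. The sign will be revealed before any $g_j$, so the slope satisfies $Pz=T_{j_0}q/2$.

A \emph{quadruple} has data $(x,h,X)$, signs $\sigma_j$ for $j_0\le j<j_1$, and variables $\tau_j$, $j\ge j_0$, with density proportional to $e^{-\Lambda^2|\tau|}$ on $[-1,1]$. Put
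\[
t=\beta^{-2}\sum_j2^{-j}\sigma_j,\qquad\theta=\sum_j2^{-j}\tau_j,\qquad\Psi(u,g)=e^{uX}gx+e^{-uX}ghx .
\]
Its points are the four summands of $\Psi(t+\theta,g)+\Psi(t-\theta,\hat g)$. Variables with the same subscript will be revealed together.

A \emph{batch} is a family of atoms with the same parameters, attached to an interval $I$ of band numbers. It has $n=\lceil C_1D(I)\rceil$ atoms, where $D(I)$ is $M/S$ plus the total dimension of the bands within distance $20|I|$ of $I$. Put $k_s=(s+2)r$. We use the following batches.

\begin{itemize}
\item \emph{Splitting batches.} For each dyadic interval $I=(a,s]\subset(0,S]$ of length at least $2$, take a batch of pairs with $\delta=\rho=B^{-a}$ and $j_0=(s+1)r$.
\item \emph{Front batches.} For each \emph{time} $k\in\{0,\dots,Sr\}$, take a batch of pairs with
\[
I=\{\lfloor k/r\rfloor+1\},\qquad\delta=2^{-k},\qquad\rho=2^{-k}B^3,\qquad j_0=k+3r .
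\]
If $k=k_s$ with $s\in[S-3]$, take $r$ more such batches. Order all front batches by time.
\item \emph{Machines.} For $s\in[S-3]$, let $2^\ell$ be the largest power of $2$ dividing $s$. Machine $s$ has \emph{level} $\ell$. It consists of two copies, with the same data, of a batch of quadruples with
\[
I=I_s=(s-2^\ell,s],\quad\rho=B^{2^\ell-s},\quad\lambda_*=B^s,\quad j_0=k_s+(3\ell+1)p,\quad j_1=k_{s+2^\ell}+r .
\]
\end{itemize}

The window of each batch lies within $8$ bands of its interval. In particular, $n\ge C_1d$. The numbers $D(I)$ sum to at most $CM$ over the dyadic intervals of any one length. Hence the total number of points in all atoms is
\begin{equation}\label{eq:count}
N_0\le CC_1(M+S)\,r .
\end{equation}

We need two estimates for a single atom.

\begin{lem}\label{lem:twins}
Consider an atom of index $j$, with arbitrary biases. Revealing $g_j$, together with $\tau_j$ if present, changes its mean by a vector $v'$ with
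\[
|v'_E|\le\min\{8,\ C\Lambda\lambda2^{-j}\}\,|x_E| .
\]
For a quadruple of machine $s$ and $\lambda\le B^s$, one has $|v'_E|\le C\Lambda^2\lambda2^{-j}B^{-2}|x_E|$.
\end{lem}

\begin{proof}
It is enough to compare the sum of the points with its value when $g_m=\id$ and $\tau_m=0$ for all $m\ge j$. On $E$, the distances from $\id$ of the factors $g_m$ and $e^{2^{-m}\tau_mX}$, $m\ge j$, sum to at most $\varepsilon=C\Lambda\lambda2^{-j}$. This gives the first bound.

Now let $\lambda\le B^s$. Since $\lambda2^{-j_0}\le B^{-2}$, all products involved are within $C\Lambda B^{-2}$ of $\id$ on $E$. We can write
\[
e^{(t+\theta)X}g=A_1(\id+Z)A_2,\qquad e^{(t-\theta)X}\hat g=\hat A_1(\id+\hat Z)\hat A_2,
\]
where the middle terms collect the factors above, and $\norm Z,\|\hat Z\|\le\varepsilon$. The factors of $\id+\hat Z$ are the inverses of those of $\id+Z$. So the first-order terms cancel, and $\|Z+\hat Z\|\le C\varepsilon^2$. Therefore $\|A_1ZA_2+\hat A_1\hat Z\hat A_2\|\le C\varepsilon\Lambda B^{-2}$. The other two points are treated in the same way, with $-X$ in place of $X$.
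\end{proof}

Next consider a quadruple of machine $s$. Define the profile $\omega$ to be $C\Lambda^2\lambda B^{-2}$ for $\lambda\le B^s$ and $2\Lambda\lambda$ for $\lambda>B^s$. We have $\partial_u\Psi(u,g)=X(e^{uX}g-e^{-uX}gh)x$. Hence, for a suitable $C$, for $|u|\le4\cdot2^{-j_0}$ and for any possible value of $g$ or $\hat g$,
\begin{equation}\label{eq:e}
\xi(u,g):=\omega^{-1}\big(\partial_u\Psi(u,g)-q\big)=Ax,\qquad\norm A\le1,
\end{equation}
where $A$ depends only on $h,X,u,g$. Let $t_0$ be the revealed part of $t$, and put
\[
Q=\EE\big[\xi(t_0+\theta,g)^{\otimes2}+\xi(t_0-\theta,\hat g)^{\otimes2}\big],
\]
the expectation being over the hidden variables. Then $\tr Q\le2M$.

\begin{lem}\label{lem:Q}
Let the quadruple have index $j<j_1$, and put $Q^+=(1+\beta^{-1})Q+2Me^{-\Lambda^2}\id$. Its slope has the form
\begin{equation}\label{eq:slope}
z=\beta^{-2}2^{-j}(2q+\omega\bar\xi),\qquad\bar\xi^{\otimes2}\preceq2Q^+ .
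\end{equation}
If $Q'$ is the value of $Q$ after $\sigma_j,\tau_j,g_j$ are revealed, then $\EE Q'\preceq Q^+$ for any bias of $\sigma_j$.
\end{lem}

\begin{proof}
Replace $t_0$ by $t_0+u$, where $|u|\le2\beta^{-2}2^{-j}$. In each of the two terms of $Q$ this amounts to shifting $\tau_j$ by at most $2\beta^{-2}$. The shift multiplies the density on $[-1,1]$ by at most $1+\beta^{-1}$, and moves mass at most $e^{-\Lambda^2}$ outside this interval. So the resulting matrix is at most $Q^+$. This proves the second assertion.

By the fundamental theorem of calculus, $\beta^22^jz$ is an average, over such shifts $u$, of
\[
\EE\big[\partial_u\Psi(t_0+u+\theta,g)+\partial_u\Psi(t_0+u-\theta,\hat g)\big].
\]
Now \eqref{eq:slope} follows from \eqref{eq:e} and the Cauchy--Schwarz inequality.
\end{proof}

We can now choose the data.

\begin{lem}\label{lem:select}
The data can be chosen so that every batch satisfies
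\begin{equation}\label{eq:batch}
\sum q^{\otimes2}\succeq cnW^2-nU^2,
\end{equation}
every batch of quadruples satisfies
\begin{equation}\label{eq:Q}
\sum Q\preceq\Lambda^CM\,\id,
\end{equation}
and the sum $w$ of the means of all atoms satisfies $-w\in CM\conv\Orb$.
\end{lem}

\begin{proof}
Apply Theorem~\ref{thm:round} to the random data of Lemma~\ref{lem:data}, with $z_l=y_l$. Let $v_i$ be the mean of the $i$th atom, doubled for quadruples to account for the two copies. Its law is $G$-invariant, so $\EE v_i=0$. Since $|v_i|\le8\sqrt M$, we may take $\alpha=8$. The sets $\gamma$ are the batches, and
\[
A_i=\big((W^2+U^2)^{-1/2}q\big)^{\otimes2}\oplus\frac dM\,Q .
\]
Here the inverse is taken on the range of $P$, and the second block is omitted for pairs.

By \eqref{eq:e} and the density bound in Lemma~\ref{lem:data}, we have $\EE Q\preceq4\,\id$. Together with \eqref{eq:q}, this allows $D_\gamma=Cd$ and $H_\gamma=Cn$. The error in each batch is thus at most $Cn/\sqrt{C_1}$. For large $C_1$ this gives \eqref{eq:batch}. It also gives \eqref{eq:Q}, because $M/d\le S$ and $n\le\Lambda^CM$. Finally, $w=\sum b_ly_l$ with $|b_l|\le C$, so
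\[
-w=\sum_l(C-b_l)y_l-C\sum_ly_l\in3Cn_0\conv\Orb .\qedhere
\]
\end{proof}

Let $N\ge N_0+CM$. By \eqref{eq:count}, this covers the range of $N$ in Theorem~\ref{thm:general}. Add $N-N_0$ independent random points of $\Orb$, each with expectation $-w/(N-N_0)$. The expected sum of all $N$ points is now zero.

\subsection{Distributing the initial error}

We remove the randomness by \emph{moves}. In a move, some atoms or added points reveal variables, and their means change by random vectors $v$. A disjoint set of atoms, the \emph{absorbers}, compensate by changing biases.

We first discard very high frequencies. Let $\bar z$ and $\bar v$ be the projections of $z$ and $v$ to $\lambda\le\beta2^{j+1}$, where $j$ is the index of the atom before the move. There are two exceptions. For the slope of a pair, and for the change caused by its sign, we project by $P$. For the added points we put $\bar v=v$. By \eqref{eq:T}, each discarded part has norm at most $C\sqrt Me^{-\Lambda^2}$.

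For every move we shall give a profile $R$ such that
\begin{equation}\label{eq:move}
\sum_{\text{absorbers}}\bar z^{\otimes2}\succeq cR,\qquad\bar v^{\otimes2}\preceq\frac C{C_1}R\quad\text{for every possible }v .
\end{equation}
Theorem~\ref{thm:round} then provides values with $\sum\bar v=\sum b_l\bar z_l$ and $|b_l|\le C/\sqrt{C_1}$. We subtract $b_l$ from the corresponding bias. The expected sum of all points changes by at most $CN_0\sqrt Me^{-\Lambda^2}$.

Call a matrix \emph{negligible} if it is at most $\Lambda^C\beta^{-2}R$. A sum of $\Lambda^C$ negligible matrices is negligible. If $C_0$ is large enough, negligible terms do not affect \eqref{eq:move}.

The first $\nu+1$ moves are as follows. For a dyadic interval $I$ of length at least $2$, let $\mathcal B_I$ be its splitting batch. For $I=(a,a+1]$, let $\mathcal B_I$ be the first front batch of time $ar$. We reveal the added points, with $\mathcal B_{(0,S]}$ absorbing. Then, for $m=\nu,\dots,1$, we reveal the signs of all $\mathcal B_I$ with $|I|=2^m$, with all $\mathcal B_{I'}$ with $|I'|=2^{m-1}$ absorbing.

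In these moves let $R$ be the sum of $n(T_{j_0}W)^2$ over the absorbing batches. On the bands of $I'$, the batch $\mathcal B_{I'}$ has $W=1$ and $T_{j_0}\ge\frac12$. So $R\ge C_1D(I')/4$ there, and $R\ge M/S$ everywhere. Since $U\le B^{-2}$, the terms $nU^2$ are negligible. Thus \eqref{eq:batch} gives the first half of \eqref{eq:move}.

For the added points, the second half follows from $|v|^2\le4M$. For a pair in $\mathcal B_I$, we have $\bar v^{\otimes2}\preceq Cd(W^2+U^2)$. Outside the window, $W,U\le B^{-2}$, so this part is negligible. Inside it, $W,U\le1$, and every $I'$ meeting the window has $D(I')\ge d$. This proves \eqref{eq:move}.

After these moves, only front batches have hidden signs with non-zero bias.

\subsection{Control at every scale}

We go through the times $k=0,1,\dots,Sr-1$. A machine is \emph{working} from its birth until its retirement. All pairs, and the quadruples of retired machines, are called \emph{idle}. At time $k$ we do the following.

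\begin{enumerate}
\item If $k=k_s$ with $s\in[S-3]$, machine $s$ is born. The other working machines whose intervals lie in $I_s$ become \emph{retiring}. We perform $r$ \emph{extra steps}, in which the retiring machines advance and the other working machines wait. A retiring machine retires as soon as both copies reach index $k+r$. By the choice of $j_1$, this is exactly when its signs run out.
\item We perform one \emph{ordinary step}, in which all working machines advance.
\end{enumerate}

A step consists of three moves. The first reveals the signs of the earliest front batch whose signs are hidden. In an ordinary step it also reveals the variables with subscript $k+r$ in all idle atoms. The second move reveals the next variables $\sigma_j,\tau_j,g_j$ in the first copy of each advancing machine. The third does the same in the second copy.

In all three moves the absorbers are the next front batch and, from each working machine, one copy that is not being revealed and still has a hidden sign. Such a copy exists except in the last move of a retiring machine. For a waiting machine we use $\bar z/r$ in place of $\bar z$, so its biases change by at most $C/(r\sqrt{C_1})$ per move.

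Each sign absorbs in a bounded number of moves at full weight, and in at most $3r$ moves at weight $1/r$. For large $C_1$, all biases therefore stay in $[-1,1]$.

When a copy of a machine is revealed, we also apply the matrix part of Theorem~\ref{thm:round} to it, with $A_i=Q'$ and $D_\gamma=2M$. Put $H=\max\{2M,\norm{\sum Q}\}$. By Lemma~\ref{lem:Q}, the new value $H'$ satisfies
\[
\sqrt{H'}\le(1+\beta^{-1})\sqrt H+C\sqrt M .
\]
There are at most $2Sr\le4\Lambda^2$ steps. Hence \eqref{eq:Q} holds for all working machines throughout, with a larger absolute exponent. The same bound holds for $\sum\bar\xi^{\otimes2}$.

It remains to verify \eqref{eq:move}. Let $R$ be the sum of $n(T_{j_0}W)^2$ for the absorbing front batch and of $n(\beta^{-2}2^{-j}W)^2$ for each absorbing copy of a machine, where $j$ is the index of that copy. The terms of waiting machines are divided by $r^2$.

\begin{lem}\label{lem:capacity}
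In every move at time $k$, the following hold for $\lambda\le2^kB^2$.
\begin{enumerate}
\item[(a)] $R\ge\Lambda^{-C}M\min\{1,\beta\lambda2^{-k-r}\}^2$.
\item[(b)] If a copy of a working machine $s$ has index $j$, then $R\ge\Lambda^{-C}M\min\{1,\beta\lambda2^{-j}\}^2$ for $\lambda>B^s$.
\item[(c)] $R\ge cC_1\tr\one_{2^k\le\lambda\le2^kB^2}$ for $\lambda\ge2^k$.
\end{enumerate}
\end{lem}

\begin{proof}
Every batch has at least $M/S$ atoms. The absorbing front batch belongs to time $k$ or $k+1$. By \eqref{eq:T}, it contributes at least $cn\min\{1,\lambda2^{-k}\}^2$ in the range $2^kB^{-3}\le\lambda\le2^kB^2$. This gives (c). It also gives (a) and (b) in this range, because $j\ge k+p$.

Let $\lambda<2^kB^{-3}$. Then some machine has been born, and if $s'$ is the latest, we have $\lambda\le B^{s'}$. The intervals of the working machines that are not retiring form the binary decomposition of $(0,s']$. Their levels strictly decrease from left to right. Such a machine of level $\ell$ has index $k+(3\ell+1)p$, up to an error of $1$. On its own interval it contributes at least
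\[
\Lambda^{-C}M\big(\lambda2^{-k}\beta^{-3\ell-3}\big)^2 .
\]
Since $\ell\le\nu-1$ and $\beta2^{-r}=\beta^{-3\nu}$, this proves (a). It also proves (b) for a machine that is not retiring, because the bands above its interval belong to machines of smaller level.

If machine $s$ is retiring, then $k=k_{s'}$, so $\lambda<B^{s'-1}$. The bands in $(s,s'-1]$ belong to retiring machines of smaller level. These have advanced in the same extra steps as machine $s$. Their indices are therefore at most $j-3p+1$, and they are still absorbing. This gives (b).
\end{proof}

Lemma~\ref{lem:capacity} shows that $\Lambda^CM\varphi^2$ is negligible for each of the profiles
\begin{equation}\label{eq:negl}
\begin{aligned}
\varphi_1&=\lambda2^{-k-r}\,\one_{\lambda\le2^{k+r}/\beta},\\
\varphi_2&=\lambda2^{-j}\,\one_{B^s<\lambda\le2^j/\beta},\\
\varphi_3&=\beta^{-2}\lambda2^{-j}\,\one_{B^s<\lambda\le\beta2^{j+1}},
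\end{aligned}
\end{equation}
with $s$ and $j$ as in (b). Here we use $k+p\le j\le k+r$. Note also that $B^s\le2^k$ for every working machine.

\medskip\noindent
\textbf{Step 1: the absorbers.}
For a front batch of time $k$ or $k+1$ we have $U\le\varphi_1$. For a machine we have $\beta^{-2}2^{-j}U\le\varphi_1$. So the terms containing $U$ are negligible. Moreover,
\[
\beta^{-2}2^{-j}\omega\,\one_{\lambda\le\beta2^{j+1}}\le C\Lambda^2(\varphi_1+\varphi_3).
\]
By \eqref{eq:slope} and \eqref{eq:Q}, the slopes in a copy of a machine therefore satisfy
\begin{equation}\label{eq:model}
\bar z=2\beta^{-2}2^{-j}q+z',\qquad\text{with }\sum z'^{\otimes2}\text{ negligible}.
\end{equation}
The first half of \eqref{eq:move} now follows from \eqref{eq:batch} and the inequality $(a+a')^{\otimes2}\succeq\frac12a^{\otimes2}-a'^{\otimes2}$.

\medskip\noindent
\textbf{Step 2: revealing a sign.}
A sign $\sigma$ with bias $b$ changes the mean by $(\sigma-b)z$. For a pair in a front batch, \eqref{eq:q} gives
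\[
\bar z^{\otimes2}\preceq Cd\,T_{j_0}^2(W^2+U^2).
\]
The term with $U$ is negligible. The next front batch has at least $C_1d$ atoms, and by \eqref{eq:T} its profile $|T_{j_0}|W$ is at least a quarter of the present one. Hence $\bar z^{\otimes2}\preceq CR/C_1$.

For a quadruple, \eqref{eq:q} and \eqref{eq:model} bound $\bar z^{\otimes2}$ by $Cd(\beta^{-2}2^{-j}W)^2$ plus a negligible matrix. The main term is at most $CR/C_1$, because the other copy absorbs at full weight with index $j$ or $j+1$. The only exception is the last move of a retiring machine. There $j=k+r-1$, so $\beta^{-2}2^{-j}W\le\varphi_1$ and the main term is itself negligible.

\medskip\noindent
\textbf{Step 3: revealing the other variables.}
The remaining part of $v$ is the vector $v'$ of Lemma~\ref{lem:twins}. Consider first its projection to $\lambda\le2^j/\beta$. For an idle atom we have $j=k+r$, and the components are bounded by $C\Lambda\varphi_1|x_E|$. For a quadruple of a working machine they are bounded by $C\Lambda^2(\varphi_1+\varphi_2)|x_E|$. Since $|x|^2=M$, the tensor square of this projection is negligible in both cases.

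The range $2^j/\beta<\lambda\le\beta2^{j+1}$ lies in $[2^k,2^kB^2]$. The projection of $v'$ to it has squared norm at most $64\tr\one_{2^k\le\lambda\le2^kB^2}$. By Lemma~\ref{lem:capacity}(c), its tensor square is at most $CR/C_1$.

\medskip
This proves \eqref{eq:move}, so all the moves can be carried out.

\subsection{Passing to an exact formula}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
After the last step, the expected sum has norm at most $\Lambda^CN_0\sqrt Me^{-\Lambda^2}$. Every atom has index at least $Sr$. The only pairs with a hidden sign form the last front batch, where $|q|\le C\sqrt Me^\Lambda2^{-Sr}$ by \eqref{eq:q}. Fix all remaining variables arbitrarily. Since $2^{Sr}\ge\beta^\Lambda$ and $N_0\le e^{2\Lambda}$, we obtain $N$ points of $\Orb$ whose sum has norm at most $e^{-10\Lambda}$.

Consider one copy of machine $S/2$, which is still working. For it, $P=\id$, $W=\lambda$, $U=0$ and $\omega=C\Lambda^2\lambda B^{-2}$. By \eqref{eq:batch}, \eqref{eq:slope} and \eqref{eq:Q}, its slopes after the last step satisfy
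\[
\sum(\beta^22^jz)^{\otimes2}\succeq(cn-\Lambda^CMB^{-4})\lambda^2\succeq c\,\id .
\]
For $u\in\R^n$, let $\Phi(u)$ be the sum of all $N$ points after $u_i$ is added to the parameter $t$ of the $i$th quadruple of this copy. These points still lie in $\Orb$.

The $i$th column of $D\Phi(0)$ differs from $\beta^22^jz_i$ by at most $e^{-10\Lambda}$. Indeed, the latter is an average of the same derivative over displacements that are within $C\Lambda e^\Lambda2^{-Sr}$ of the identity. So $D\Phi(0)$ has a right inverse $J$ with $\norm J\le C$. Also, $D\Phi$ is Lipschitz with constant $4\Lambda^2e^{2\Lambda}\sqrt M\le e^{3\Lambda}$, and $|\Phi(0)|\le e^{-10\Lambda}$. Hence $y\mapsto y-\Phi(Jy)$ is a contraction of the ball $|y|\le2e^{-10\Lambda}$ into itself. At its fixed point $\Phi(Jy)=0$, which is the required design.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replace $G$ by its image in $SO(M)$ and $\Omega$ by $\Orb$, and use the inner product $-\tr XY$ on $\mathfrak g$. Then $\norm L\le\tr L=\dim\mathfrak g\le M^2$.

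On each $E$, some simple ideal $\mathfrak s\subset\mathfrak g$ acts non-trivially, hence faithfully. On $\mathfrak s$, the form $-\tr(XY|_E)$ is a multiple $a$ of the inner product. A subalgebra $\mathfrak{su}(2)\subset\mathfrak s$ contains a non-zero element whose eigenvalues have the form $im$ with integers $|m|<M$. Evaluating both forms on it gives $a\ge M^{-3}$. Thus $\tr L|_E\ge M^{-3}$, and $L\succeq M^{-4}\id$. So $K\le M^6$, and Theorem~\ref{thm:general} applies.
\end{proof}

\section{Proof of the rounding theorem}\label{sec:aux}

\subsection{Auxiliary estimates}

Let $Y$ be a standard Gaussian element of $\mathfrak g$, and let $\eta$ be independent of $Y$ and uniform on $[-1,1]$. The matrix $\lambda^{-1}Y$ is a Gaussian series with variance parameter $1$. By \cite[Theorem 4.1.1]{Tropp}, $Y$ fails to be tame with probability at most $2Me^{-\Lambda^2/2}\le0.01$.

Let $w\in E$ be a unit vector. Given $Y$, draw a real number $\chi$ from the spectral measure of $iY$ at $w$. Then $\EE\chi^2=\lambda^2$, and Wick's formula gives
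\[
\EE\chi^4=\sum_{a,b}\big(\langle X_a^2w,X_b^2w\rangle+|X_aX_bw|^2+\langle X_aX_bw,X_bX_aw\rangle\big)\le3\lambda^4 .
\]
By the Paley--Zygmund inequality, $\chi^2\ge\lambda^2/2$ with probability at least $1/12$. Hence every event $\mathcal E$ that is determined by $Y$ and has probability at least $0.97$ satisfies
\begin{equation}\label{eq:PZ}
\mathbb P\big(\mathcal E\cap\{\chi^2\ge\lambda^2/2\}\big)\ge\tfrac1{20}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Put $m=\lceil40\Lambda^2\rceil$ and $\varepsilon=2^{-j}/(m\Lambda)$. Let $g_j$ be a product of $m$ independent copies of $e^{\varepsilon\eta Y}$, with $Y$ conditioned to be tame. The invariance and the first bound are clear. The expectation of one factor is symmetric, and its quadratic form at $w$ is the conditional expectation of $\sin(\varepsilon\chi)/(\varepsilon\chi)$. If $\lambda\ge\beta2^j$, then $\varepsilon\lambda\ge3$. By \eqref{eq:PZ}, this expectation then has modulus at most $1-1/40$. Taking the $m$th power completes the proof.
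\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:data}]
For $w\in\R^M$ put $[w]=\int_G(gw)^{\otimes2}dg$. For $\mathcal E$ as in \eqref{eq:PZ}, we claim that
\begin{equation}\label{eq:cov}
\EE\,\one_{\mathcal E}\big[(\id-e^{\delta\eta Y})w\big]\succeq c\,[m_\delta w],\qquad\EE\,\one_{\mathcal E}[Yw]\succeq c\,[\lambda w].
\end{equation}
Indeed, $\langle[w]f,f\rangle=|[f]^{1/2}w|^2$, and $[f]^{1/2}$ commutes with $G$, hence with $Y$ and $\lambda$. So it suffices to prove the corresponding inequalities for squared norms, and we may take $w$ to be a unit vector in some $E$. They then follow from \eqref{eq:PZ} and from $\EE_\eta|1-e^{i\delta\eta\chi}|^2\ge c\min\{1,\delta|\chi|\}^2$.

In the other direction, for any profile $\varphi$,
\begin{equation}\label{eq:upper}
\EE\sup_{|\eta|\le1}\big|\varphi(\id-e^{\delta\eta Y})w\big|^2\le4|\varphi m_\delta w|^2,\qquad\EE|\varphi Yw|^2=|\varphi\lambda w|^2 .
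\end{equation}

Take a uniform $x\in\Orb$ and, independently, two independent copies $(Y,\eta)$ and $(Y',\eta')$. Put $h=e^{\rho\eta Y}$ and $w=(\id-h)x$. Put $h'=e^{\delta\eta'Y'}$ for a triple of the first kind, and $X=Y'$ for one of the second kind. Let $\varphi=(W^2+U^2)^{-1/2}$ on the range of $P$, and $\varphi=0$ elsewhere. Define the events
\[
\mathcal E_1=\Big\{\sup_\eta|\varphi W_0w|^2\le200|\varphi Wx|^2\Big\},\qquad
\mathcal E_2=\Big\{\sup_{\eta'}|\varphi q|^2\le200|\varphi W_0w|^2,\ Y'\text{ is tame}\Big\}.
\]
By \eqref{eq:upper} and Markov's inequality, $\mathcal E_1$ has probability at least $0.97$ given $x$. The same holds for $\mathcal E_2$ given $x,Y,\eta$. We condition on $\mathcal E_1\cap\mathcal E_2$. This event is $G$-invariant and has probability at least $1/2$, which gives the assertions about the law.

On this event $|\varphi q|^2\le C|\varphi Wx|^2=C\tr(\varphi W)^2$. We have $\varphi W\le1$ on the window and $\varphi W\le B^{-1}$ outside it. So $|\varphi q|^2\le Cd$, which is the last bound in \eqref{eq:q}.

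By invariance, $\EE q^{\otimes2}=\EE[q]$. Applying \eqref{eq:cov} twice and using $[x]=\id$, we obtain $\EE q^{\otimes2}\succeq cW^2$. The upper bound follows in the same way from \eqref{eq:upper}, after dropping the conditioning at the cost of a factor $2$.
\end{proof}

\subsection{Proof of the one-step theorem}

The following statement is part of \cite[Theorem 1.1]{AS}.

\begin{prp}[Akbas--Sra]\label{prp:AS}
Let $Z_1,\dots,Z_n$ be real symmetric matrices of the same size, and let $Z_i^\circ$ be $Z_i$ with its diagonal replaced by zeros. There are signs $\sigma_i\in\{-1,1\}$ such that
\[
\Big\|\sum_i\sigma_iZ_i\Big\|^2\le C\Big(\Big\|\sum_i(Z_i^\circ)^2\Big\|+\max_i\tr Z_i^2\Big).
\]
\end{prp}

One always has $\|\sum(Z_i^\circ)^2\|\le4\|\sum Z_i^2\|$, and we apply this block by block. We pass from signs to general random choices by repeated halving. This is a standard device; compare \cite{LSV,FY} and the rounding results in \cite{AS}.

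\begin{proof}[Proof of Theorem~\ref{thm:round}]
Let $a_i$ be the coefficient vector of least norm that represents $v_i$ as a combination of the $z_l$. It is linear in $v_i$, so $\EE a_i=0$, and the hypothesis gives $|a_i|\le\alpha$. By the law of large numbers, for large $m$ we can replace each $\zeta_i$ by a list of $2^m$ of its values, such that the averages of $a_i$ and $A_i$ over the list are arbitrarily close to the expectations.

Suppose the lists have length $2^m\ge2$. Let $\bar a$ and $\bar A_\gamma$ be the sums of the list averages, and put $u_\gamma=\max\{\|\bar A_\gamma\|,H_\gamma\}$. Split each list into pairs. To a pair $\zeta,\zeta'$ in list $i\in\gamma$, associate the block-diagonal matrix whose non-zero blocks are
\[
\operatorname{diag}\frac{a_i(\zeta)-a_i(\zeta')}{\alpha}\qquad\text{and}\qquad\frac{A_i(\zeta)-A_i(\zeta')}{\sqrt{2^mD_\gamma u_\gamma}} .
\]
The first block has a position common to all lists. The second has a position reserved for $\gamma$, and is omitted if $i$ lies in no $\gamma$.

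The square of each such matrix has trace at most $8$. Since $(A-A')^2\preceq2D_\gamma(A+A')$, the squares of the blocks in position $\gamma$ sum to at most $2\,\id$. The first block is diagonal. Keep one member of each pair according to the signs from Proposition~\ref{prp:AS}. Each coordinate of $\bar a$ then changes by at most $C\alpha2^{-m}$, and $\bar A_\gamma$ changes by at most $C\sqrt{2^{-m}D_\gamma u_\gamma}$ in norm.

Repeat until the lists have length one. In each round $\sqrt{u_\gamma}$ grows by at most $C\sqrt{2^{-m}D_\gamma}$, so $u_\gamma\le CH_\gamma$ throughout. Summing the two geometric series proves the theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
Call $n$ points $y_l\in\Orb$ good if $\sum y_l^{\otimes2}\succeq\frac n2\id$ and $-\sum y_l\in n\conv\Orb$. By the law of large numbers, good families exist for all large $n$. So it suffices to pass from $2n$ good points $y_l$ to $n$ good points whenever $n\ge CM$.

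Apply Theorem~\ref{thm:round} to $n$ uniform points $x_i\in\Orb$, with $v_i=x_i$, $A_i=x_i^{\otimes2}$, $z_l=y_l$ and $\alpha=\sqrt{M/n}$. We obtain
\[
\Big\|\sum_ix_i^{\otimes2}-n\,\id\Big\|\le C\sqrt{Mn}\le\frac n2,\qquad\sum_ix_i=\sum_lb_ly_l,\quad|b_l|\le\frac18 .
\]
Hence $-\sum x_i=\sum(\frac18-b_l)y_l-\frac18\sum y_l\in(\frac n2+\frac n4)\conv\Orb$, and the points $x_i$ are good.
\end{proof}

\end{document}
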